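# Nearly Tight Bounds on the Number of Convex Subproblems for Nonconvex Facility Location in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a sum of decreasing functions of convex functions over a symmetric convex subset $K$ of the unit ball of an arbitrary norm, with all Lipschitz constants normalized. We bound the number of Fermat–Weber subproblems, posed on convex subsets of $K$, that a randomized method needs to find a global solution with expected additive error $\varepsilon$. This number lies between $\frac12\exp(d(16\varepsilon)/8)-1$ and $\exp(C\,d(c\varepsilon)\log^5(2/\varepsilon))$, where $d$ is the fat-shattering dimension of the linear functionals on $K$ and $c,C$ are absolute constants. Neither the number of terms nor the dimension of the space enters otherwise. For gauge distances uniformly equivalent to a norm, we also characterize the families of norms for which polynomially many sites approximate every location within a factor $1+\varepsilon$ in all distances, whatever the dimension.

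**Key words.** Facility location, Fermat–Weber problem, oracle complexity, fat-shattering dimension, finite dominating set.

## 1. Introduction

Tuy and Al-Khayyal [20] gave a global method for the problem

$$\max_{x\in K}\ \varphi(x):=\sum_{j=1}^n q_j[h_j(x)] \tag{P}$$

with $K=R^m$, convex decreasing $q_j$ and convex $h_j$. Local solutions had been computed in [6]. In the location model, $h_j(x)$ is the distance from a facility at $x$ to district $j$, and $q_j$ converts distance into attraction. The method of [20] solves a sequence of Fermat–Weber problems. No bound on their number is given, and the vertex enumeration in $R^n$ was expected to limit $n$ to about 20. Searching the space of locations instead, as in [21], is suited to small $m$. The aim of this paper is to determine how many subproblems are needed when both $n$ and $m$ are arbitrary.

Fix a norm $\|\cdot\|$ on $R^m$ with unit ball $B$. We assume that: (A1) $q_j:R\to R$ is nonincreasing with Lipschitz constant $w_j$, where $\sum_j w_j=1$; (A2) $h_j$ is convex on $R^m$ with Lipschitz constant 1; and (A3) $K=-K$ is a nonempty compact convex subset of $B$. For Lipschitz data this is only a choice of origin and units, once a ball containing an optimal location is known. The subproblems are

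$$\min_{x\in A}\ \sum_{j=1}^n s_jh_j(x), \tag{$R(s,A)$}$$

where $s\in R^n_+$ and $A\subset K$ is nonempty, closed and convex. A solver returns a minimizer $x$, chosen by an arbitrary fixed rule, together with $h_1(x),\dots,h_n(x)$. When $A$ is a single point this is an evaluation, so evaluations are counted too. A method knows $K$, the norm, the $q_j$ and the $w_j$, and learns about the $h_j$ only from the solver. Let $Q(\varepsilon)$ be the least number of subproblems with which a randomized method finds $y\in K$ satisfying $\mathbb E\,\varphi(y)\ge\max_K\varphi-\varepsilon$, for every $n$, every instance and every solver.

Let $d(\varepsilon)$ be the largest $d$ for which some linear map $F:R^m\to R^d$ with $\|Fx\|_\infty\le\|x\|$ satisfies $F(K)\supset[-\varepsilon,\varepsilon]^d$. This is the fat-shattering dimension [8] of the linear functionals on $K$. Our main result is that, under (A1)–(A3) and for $0<\varepsilon\le 1/2$,

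$$\tfrac12\exp\big(d(16\varepsilon)/8\big)-1\ \le\ Q(\varepsilon)\ \le\ \exp\big(C\,d(c\varepsilon)\log^5(2/\varepsilon)\big), \tag{1}$$

with absolute constants $c,C>0$. The upper bound does not need convexity of the $q_j$. The lower bound holds for convex $q_j$; its $h_j$ are general convex functions rather than distances. Thus, for every norm, the cost of the nonconvex problem is governed by a purely linear quantity. For example, if $B$ is a polytope with $V$ vertices, then $d(\varepsilon)\le2\varepsilon^{-2}\log V$, so for fixed $\varepsilon$ the number of subproblems is polynomial in $V$.

Our second result concerns relative error in the unconstrained problem. For polyhedral norms a solution lies among the intersection points [5, 6, 20], whose number can be exponential in $m$. Call a set $Y$ *$(1+\varepsilon)$-dominating* if for every $x\in R^m$ there is $y\in Y$ with $h_j(y)\le(1+\varepsilon)h_j(x)$ for all $j$. Shenmaier [16, 17] constructed such sets of size $(2/\varepsilon)^{O(m)}n$ for any norm, and of size $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ for the Euclidean norm. He also showed that the maximum norm can require $2^{n/2}$ points. For the Euclidean norm, quasi-polynomial relative approximations of (P) with several standard attraction functions are also given in [10].

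We find the dividing line between these behaviors when each district may have its own gauge, within a fixed factor of $\|\cdot\|$. Take $K=B$. If $d(1/2)$ is bounded on a family of normed spaces, then polynomially many averages of unconstrained Fermat–Weber points form a $(1+\varepsilon)$-dominating set, independently of the dimension. If it is unbounded, then for arbitrarily large $n$ there are instances, with a norm within a factor 6 of one in the family, that require $2^{n/2}$ points for every $\varepsilon<1$.

Dimension-free methods in convex optimization usually rest on uniform convexity [13, 19]. That is not available here, since $d(1/2)$ can be finite in a space with no equivalent uniformly convex norm [7]. We borrow other tools. Sampling the data and enumerating guesses about the sample is familiar in clustering [9]. Averaging over subsamples is Breiman's bagging [3], whose stability in normed spaces is studied in [18]. Our packing estimate follows [1, 11]. The main additional step is a decomposition of $K$ into few slices, on each of which the shattering dimension at scale $\delta$ decays at least like $1/\delta$.

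Section 2 contains these tools and the decomposition. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 proves the lower bound, and Section 6 treats dominating sets. Sections 7 and 8 discuss limitations, special norms and several facilities.

## 2. Basic Properties

Throughout, a *functional* is a linear functional of dual norm $\|f\|_*\le1$, and $t_+=\max\{t,0\}$. For a symmetric compact convex set $G\subset B$, define $d(G,\delta)$ as $d(\delta)$ was defined, with $G$ in place of $K$. Then $d(G,\delta)\ge d$ if and only if there are functionals $f_1,\dots,f_d$ such that

$$\text{for every }\sigma\in\{\pm1\}^d\text{ some }z\in G\text{ has }\sigma_if_i(z)\ge\delta\quad(i=1,\dots,d). \tag{2}$$

Indeed, (2) implies that the support function of $(f_1,\dots,f_d)(G)$ is at least that of $[-\delta,\delta]^d$. In particular, $d(G,\delta)=0$ means that all points of $G$ have norm less than $\delta$.

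The first proposition is a version of the counting argument of [1, 11].

PROPOSITION 1. *Let $W$ be a subspace, $M$ a nonempty finite subset of $K\cap(x^0+W)$, and $\gamma,\theta\in(0,1]$. Suppose that any two distinct points of $M$ differ by more than $\gamma$ in at least $\theta N$ of the functionals $f_1,\dots,f_N$. If $v>0$ and $d(K\cap W,\gamma/8)\le v\le N$, then*

$$\log|M|\le v\,\log\frac8\theta\,\log\frac{8eN}{\gamma v}.$$

*Proof.* Consider pairs $(I,b)$ with $I\subset\{1,\dots,N\}$ and $b\in(\frac\gamma4Z)^I$. Say that $M$ *shatters* $(I,b)$ if for every $\sigma\in\{\pm1\}^I$ some $x_\sigma\in M$ satisfies $f_i(x_\sigma)\le b_i$ when $\sigma_i=-1$ and $f_i(x_\sigma)\ge b_i+\gamma/4$ when $\sigma_i=1$. Let $\kappa(M)$ be the number of shattered pairs, including the empty one.

For a shattered pair, the points $(x_\sigma-x_{-\sigma})/2$ lie in $K\cap W$ and satisfy (2) with $\delta=\gamma/8$. Hence $|I|\le v$. Each $b_i$ has at most $8/\gamma$ possible values, so

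$$\kappa(M)\le\sum_{k\le v}\binom Nk(8/\gamma)^k\le\Big(\frac{8eN}{\gamma v}\Big)^v.$$

It remains to show that $\kappa(M)\ge|M|^a$, where $a=1/\log(8/\theta)$. We use induction on $|M|$, the case $|M|=1$ being clear.

Let $|M|\ge2$. Two independent uniform points of $M$ are distinct with probability at least $1/2$. So for some $i$ their values of $f_i$ differ by more than $\gamma$ with probability at least $\theta/2$. Hence, on one side of a median of $f_i$, a fraction at least $\theta/8$ of $M$ is farther than $\gamma/2$ from that median. We can therefore choose $\beta\in\frac\gamma4Z$ so that one of the sets

$$M_-=\{x\in M:f_i(x)\le\beta\},\qquad M_+=\{x\in M:f_i(x)\ge\beta+\gamma/4\}$$

has at least $|M|/2$ points and the other at least $\theta|M|/8$.

A pair shattered by both sets cannot involve $i$. Adjoining $i$ with $b_i=\beta$ turns it into a pair shattered by $M$ and by neither set. Therefore

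$$\kappa(M)\ge\kappa(M_-)+\kappa(M_+)\ge(2^{-a}+e^{-1})|M|^a\ge|M|^a,$$

because $a<1/2$. □

The function $d(\delta)$ may be constant over a long range of scales, as it is for a cube. The next proposition shows that this behavior is confined to few directions.

PROPOSITION 2. *Let $0<\alpha\le1/2$ and $D=1000\,(1+d(\alpha/16))\log(2/\alpha)$. There is a subspace $W$ of codimension at most $D\log_2(2/\alpha)$ such that*

$$d(K\cap W,\delta)<D\alpha/\delta\qquad(\delta=\alpha,2\alpha,4\alpha,\dots). \tag{3}$$

*Proof.* For $\delta>1$ the left side is zero. It suffices to find, for each listed $\delta\le1$, a subspace of codimension less than $D$ satisfying (3) for that $\delta$, and then to intersect these subspaces.

Put $v=\lceil D\alpha/\delta\rceil$ and $r=\lceil D/v\rceil$. Then $r\le\delta/\alpha$, since $\delta/\alpha$ is an integer. Start with $W_1=R^m$. As long as $d(K\cap W_i,\delta)\ge v$, choose a map $F_i$, made of $v$ functionals, with $F_i(K\cap W_i)\supset[-\delta,\delta]^v$, and set $W_{i+1}=W_i\cap\ker F_i$. If the process stops before $r$ maps have been chosen, the last subspace has codimension at most $(r-1)v<D$ and satisfies (3).

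Suppose that $r$ maps are chosen. Together they consist of $N=rv\ge D$ functionals. For $\sigma^i\in\{\pm1\}^v$ pick $x_i(\sigma^i)\in K\cap W_i$ with $F_ix_i(\sigma^i)=\delta\sigma^i$, and put

$$x(\sigma)=\frac1r\sum_{i=1}^rx_i(\sigma^i)\in K.$$

Since $F_i$ vanishes on $W_k$ for $k>i$,

$$F_ix(\sigma)=\frac\delta r\sigma^i+\frac1r\sum_{k<i}F_ix_k(\sigma^k).$$

Fix $z\in K$ and reveal the $N$ signs of a random $\sigma$ one at a time, block after block. Given the earlier signs, the current functional has two equally likely values at $x(\sigma)$, and they differ by $2\delta/r\ge2\alpha$. At most one of them is within $\alpha/2$ of its value at $z$. By comparison with a binomial variable and Hoeffding's inequality, the probability that $x(\sigma)$ is within $\alpha/2$ of $z$ in at least $3N/4$ functionals is at most $e^{-N/8}$.

Now take a maximal set $M$ of points $x(\sigma)$, any two of which differ by more than $\alpha/2$ in at least $N/4$ functionals. Maximality and the last estimate give $|M|\ge e^{N/8}$. Apply Proposition 1 with the whole space as subspace, $\gamma=\alpha/2$, $\theta=1/4$, and $1+d(\alpha/16)$ in place of $v$. For $t=N/(1+d(\alpha/16))$ it gives $t\le28\log(44t/\alpha)$. This is false, since $t\ge1000\log(2/\alpha)$. □

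We pass from linear to convex functions by averaging over subsamples. The next two statements are tools in the spirit of [3, 18], and we claim no novelty for them.

Let $u_1,\dots,u_N$ be independent draws from one distribution on a finite indexed family of convex functions with Lipschitz constant 1. Suppose a fixed rule assigns a point of $R^m$ to every finite sequence of indices, including the empty sequence. For $S\subset\{1,\dots,N\}$, let $x(S)$ be the point assigned to the draws with numbers in $S$. Let $y_i$ be the mean of $x(S)$ over all $S$ not containing $i$. Then

$$y_i\text{ is independent of }u_i,\text{ and the pairs }(y_i,u_i)\text{ all have the same law.} \tag{4}$$

We write $\mathbb E_S$ for the mean over all $2^N$ sets $S$.

PROPOSITION 3. *For each outcome of the draws there are affine functions $\ell_i\le u_i$, whose linear parts are functionals and which do not depend on $S$, such that*

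$$u_i(y_i)=2\,\mathbb E_S\big[\mathbf 1_{i\notin S}\,\ell_i(x(S))\big]\qquad(i=1,\dots,N).$$

*Proof.* Take for $\ell_i$ a supporting affine function of $u_i$ at $y_i$, and use the definition of $y_i$. □

With independent random signs $\eta_i$, define

$$\rho_k=\max_{z_1,\dots,z_k\in B}\ \frac1k\,\mathbb E\Big\|\sum_{i=1}^k\eta_iz_i\Big\|,$$

and let $\rho_k^*$ be the same quantity for the dual norm.

COROLLARY 1. *Suppose that all points of the rule lie in a ball of radius $R$, and that for a fixed $\bar x$ we always have $\sum_{i\in S}u_i(x(S))\le\sum_{i\in S}u_i(\bar x)$. Then $\mathbb E[u_N(y_N)-u_N(\bar x)]\le2R\rho_N^*$.*

*Proof.* Let $z$ be the center of the ball and $f_i$ the linear part of $\ell_i$. Put $\eta_i=-1$ for $i\in S$ and $\eta_i=1$ otherwise. Then

$$\sum_{i\notin S}\ell_i(x(S))=\sum_{i\in S}\ell_i(x(S))+\sum_i\eta_i\ell_i(x(S))\le\sum_{i\in S}u_i(\bar x)+\sum_i\eta_i\ell_i(z)+R\Big\|\sum_i\eta_if_i\Big\|_*.$$

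Applying $2\mathbb E_S$ gives $\sum_iu_i(y_i)\le\sum_iu_i(\bar x)+2RN\rho_N^*$. Now use (4). □

EXAMPLE. Let $K=B$. By (2), $d(\delta)\ge d\ge1$ implies $\rho_d^*\ge\delta$. If $B$ is a polytope with $V$ vertices, the dual norm is a maximum of $V$ linear forms. The maximal form of Hoeffding's inequality gives $\rho_k^*\le\sqrt{2\log V/k}$, so $d(\delta)\le2\delta^{-2}\log V$. For the maximum norm, $d(\delta)=m$ when $\delta\le1$.

For the $\ell_p$ norm with $1<p<\infty$, put $\bar p=\max\{2,p\}$. Khintchine's inequality gives $\rho_k^*\le C_pk^{-1/\bar p}$. Conversely, $d(\delta)\ge\frac12\min\{m,\delta^{-\bar p}\}$ for $\delta\le1$. To see this, use coordinate functionals if $p\ge2$, and the normalized rows of a Hadamard matrix if $p<2$.

## 3. Solution Method

Fix $0<\varepsilon\le1/2$, put $L=\lceil\log_2(2/\varepsilon)\rceil$, and take $D$ and $W$ from Proposition 2 with $\alpha=\varepsilon/16$. A *slice* is a nonempty set of the form $K\cap(x^0+W)$. We use the volume bound by which any subset of the unit ball of a $k$-dimensional norm has an $\varepsilon$-net of at most $(3/\varepsilon)^k$ points.

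PROPOSITION 4. *There is a collection of at most $(3/\varepsilon)^{\operatorname{codim}W}$ slices such that every point of $K$ is within distance $2\varepsilon$ of one of them.*

*Proof.* The image of $K$ in $R^m/W$ is the unit ball of a norm on its span. Lift an $\varepsilon$-net of this ball to points $z\in K$, and take the slices through the points $z/(1+\varepsilon)$. For $x\in K$ there are a net point $z$ and $x'\in K$ with $x-\varepsilon x'\in z+W$. The point $(x-\varepsilon x')/(1+\varepsilon)$ belongs to the corresponding slice and is within $2\varepsilon$ of $x$. □

On each slice we guess the distances from an optimal point to a few districts. Call $\tau$ a *level* for district $j$ if $\tau-h_j(0)$ is a multiple of $\varepsilon$ in $[-1,1+\varepsilon)$. A district has at most $3/\varepsilon$ levels, and each satisfies $|h_j-\tau|\le3$ on $K$.

Guessed levels can be met by combining Fermat–Weber points. For each $k\ge1$ fix an $\varepsilon$-net $\Sigma_k$ of the unit simplex of $R^k$, in the $\ell_1$ norm, with at most $(3/\varepsilon)^k$ points. Given a slice $A$ and districts $j_1,\dots,j_k$, let $z(s)$ be the solver's minimizer of $\sum_is_ih_{j_i}$ over $A$. Given also levels $\tau_1,\dots,\tau_k$, solve, with a fixed rule for ties, the linear program

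$$\min_\mu\ \max_{1\le i\le k}\ \sum_{s\in\Sigma_k}\mu_s\,[h_{j_i}(z(s))-\tau_i] \tag{5}$$

over probability vectors $\mu$. We call $\sum_s\mu_sz(s)\in A$ the *combined point*.

PROPOSITION 5. *If some $\bar x\in A$ has $h_{j_i}(\bar x)\le\tau_i$ for all $i$, then the combined point $x$ has $h_{j_i}(x)\le\tau_i+3\varepsilon$ for all $i$.*

*Proof.* For $s'$ in the simplex choose $s\in\Sigma_k$ with $\|s-s'\|_1\le\varepsilon$. Then

$$\sum_is_i'[h_{j_i}(z(s))-\tau_i]\le\sum_is_i[h_{j_i}(z(s))-\tau_i]+3\varepsilon\le\sum_is_i[h_{j_i}(\bar x)-\tau_i]+3\varepsilon\le3\varepsilon.$$

By the minimax theorem the value of (5) is at most $3\varepsilon$. The claim follows from the convexity of the $h_j$. □

Let $N=\lceil C_0DL^3\rceil$, where $C_0$ is an absolute constant to be fixed in Lemma 1.

ALGORITHM

*Initialization*

Evaluate $h_1(0),\dots,h_n(0)$. Draw districts $j_1,\dots,j_{N-1}$ independently, choosing district $j$ with probability $w_j$. Set $Y=\emptyset$.

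*Iteration (one for each slice $A$ of Proposition 4)*

*Step 1.* For every nonempty $S\subset\{1,\dots,N-1\}$ and every $s\in\Sigma_{|S|}$, solve the subproblem on $A$ with districts $(j_i)_{i\in S}$ and weights $s$.

*Step 2.* For every choice of levels $\tau_1,\dots,\tau_{N-1}$ for the sampled districts, do the following. For each nonempty $S$ let $x(S)$ be the combined point of $(j_i,\tau_i)_{i\in S}$, and let $x(\emptyset)$ be a fixed point of $A$. Add the mean of these $2^{N-1}$ points to $Y$.

*Step 3.* Evaluate $h_1,\dots,h_n$ at the new points of $Y$.

*Termination*

Return a point of $Y$ with the largest value of $\varphi$.

## 4. Convergence

We first show that, on a slice, satisfying a random half of a consistent system of $N$ linear inequalities leaves only a small average violation. The argument at a single scale is of a standard kind (cf. [2]). Property (3) allows the scales to be summed without losing a power of $\varepsilon$.

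LEMMA 1. *Let $A$ be a slice. Let $\ell_1,\dots,\ell_N$ be affine functions whose linear parts are functionals, all nonpositive at some $\bar x\in A$. Put $A_S=\{x\in A:\ell_i(x)\le0\text{ for }i\in S\}$. If $C_0$ is large enough, then*

$$\mathbb E_S\ \max_{x\in A_S}\ \sum_{i=1}^N\ell_i(x)_+\le3\varepsilon N.$$

*Proof.* Let $\delta$ run through the $L$ numbers $\varepsilon,2\varepsilon,\dots,2^{L-1}\varepsilon$, all less than 2. We have $\ell_i\le2$ on $A$, and $t_+\le\varepsilon+\sum_\delta\delta\,\mathbf 1_{t>\delta}$ for $t\le2$. Define

$$U_\delta(S)=\max_{x\in A_S}|\{i:\ell_i(x)>\delta\}|,\qquad\theta=\frac{\varepsilon}{\delta L},\qquad v=\frac{D\varepsilon}{\delta}.$$

It suffices to prove that $\mathbb E_SU_\delta\le2\theta N$ for each $\delta$.

By (3), $d(K\cap W,\delta/16)<v$. If $v\le1$, all points of $K\cap W$ have norm less than $\delta/16$. Then $A$ has diameter at most $\delta/8$, and $U_\delta=0$. So assume $v>1$, and note that $\theta N\ge C_0vL^2$.

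Let $M\subset A$ be a maximal set of points, any two of which differ by more than $\delta/2$ in at least $\theta N/10$ of the $\ell_i$. By Proposition 1,

$$\log|M|\le v\,\log\frac{160L}{\varepsilon}\,\log\frac{16eN}{D\varepsilon}.$$

The first logarithm on the right is $O(L)$ and the second is $O(L+\log C_0)$. Hence $\log|M|\le\theta N/10$ when $C_0$ is large.

Suppose that $U_\delta(S)\ge\theta N$, with the maximum attained at $x$. By maximality, some $z\in M$ differs from $x$ by more than $\delta/2$ in fewer than $\theta N/10$ of the $\ell_i$. The set $I(z)=\{i:\ell_i(z)>\delta/2\}$ then satisfies

$$|I(z)|\ge0.9\,\theta N,\qquad|I(z)\cap S|\le0.1\,\theta N\le|I(z)|/9.$$

For a fixed $z$, Hoeffding's inequality bounds the probability of this event by $\exp(-2(7/18)^2\cdot0.9\,\theta N)\le e^{-\theta N/5}$. Summing over $z\in M$,

$$\Pr\{U_\delta\ge\theta N\}\le e^{-\theta N/10}\le e^{-C_0L^2/10}\le\theta$$

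for large $C_0$, since $1/\theta\le L2^L$. As $U_\delta\le N$, we obtain $\mathbb E_SU_\delta\le2\theta N$. □

LEMMA 2. *For every $x\in K$, the set $Y$ produced by the Algorithm contains a random point $y$ with*

$$\mathbb E\sum_{j=1}^nw_j\,[h_j(y)-h_j(x)]_+\le12\varepsilon.$$

*Proof.* Choose a slice $A$ from Proposition 4 and $\bar x\in A$ with $\|\bar x-x\|\le2\varepsilon$. Let $\bar\tau_j$ be the level with $h_j(\bar x)\le\bar\tau_j<h_j(\bar x)+\varepsilon$. Let $y$ be the point added to $Y$ for this slice and the levels $\tau_i=\bar\tau_{j_i}$.

For the analysis, draw one more district $j_N$ and put

$$u_i=h_{j_i}-\bar\tau_{j_i}-3\varepsilon\qquad(i=1,\dots,N).$$

With $A$ and $\bar\tau$ fixed, a combined point depends only on its sequence of districts. We are therefore in the setting of Proposition 3, with $y=y_N$.

The affine functions $\ell_i\le u_i$ of that proposition are nonpositive at $\bar x$. By Proposition 5, $\ell_i(x(S))\le u_i(x(S))\le0$ for $i\in S$, so $x(S)\in A_S$. Proposition 3 and Lemma 1 give

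$$\sum_{i=1}^Nu_i(y_i)_+\le2\,\mathbb E_S\sum_{i=1}^N\ell_i(x(S))_+\le6\varepsilon N.$$

By (4), $\mathbb E\sum_jw_j[h_j(y)-\bar\tau_j-3\varepsilon]_+\le6\varepsilon$. Finally, $\bar\tau_j+3\varepsilon\le h_j(x)+6\varepsilon$. □

THEOREM 1. *There are absolute constants $c,C>0$ such that, under* (A1)–(A3) *and for $0<\varepsilon\le1/2$,*

$$Q(\varepsilon)\le\exp\big(C\,d(c\varepsilon)\log^5(2/\varepsilon)\big).$$

*Proof.* By (A1), $\varphi(x)-\varphi(y)\le\sum_jw_j[h_j(y)-h_j(x)]_+$. Lemma 2, applied to a global maximizer $x$, shows that the Algorithm has expected error at most $12\varepsilon$.

Write $d'=1+d(\varepsilon/256)$. Then $D=O(d'L)$ and $N=O(d'L^4)$, and there are $\exp(O(d'L^3))$ slices. For each slice, Step 1 solves at most $(1+3/\varepsilon)^N$ subproblems and Step 3 makes at most $(3/\varepsilon)^N$ evaluations. The total is $\exp(O(d'L^5))$.

Now replace $\varepsilon$ by $\varepsilon/12$ and take $c=1/3072$. If $d(c\varepsilon)\ge1$, this is the stated bound. If $d(c\varepsilon)=0$, all points of $K$ have norm less than $c\varepsilon$, and the origin may be returned at once. □

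## 5. A Lower Bound

We hide a vertex outside a convex set, as is done for norm maximization in [4]. For $d\ge1$, $\delta>0$ and $\sigma\in\{\pm1\}^d$, put

$$G_0=\{u\in[-\delta,\delta]^d:\|u\|_1\le\delta d/2\},\qquad G_\sigma=\operatorname{conv}(G_0\cup\{\delta\sigma\}).$$

LEMMA 3. *For every $b\in R^d$, a uniformly random $\sigma$ satisfies $\langle b,\delta\sigma\rangle>\max_{u\in G_0}\langle b,u\rangle$ with probability at most $e^{-d/8}$.*

*Proof.* We split $b$ into two parts, as in [12]. By linear programming duality there is $t\ge0$ with

$$\max_{u\in G_0}\langle b,u\rangle=\delta\Big(\sum_i(|b_i|-t)_++td/2\Big).$$

Let $b_i'$ be $b_i$ truncated to $[-t,t]$. Then $\langle b,\sigma\rangle\le\sum_i(|b_i|-t)_++\langle b',\sigma\rangle$, so the event implies $\langle b',\sigma\rangle>td/2$. This is impossible if $t=0$. Otherwise its probability is at most $e^{-d/8}$, by Hoeffding's inequality. □

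THEOREM 2. *For every norm, every $K$ satisfying* (A3) *and every $\varepsilon>0$,*

$$Q(\varepsilon)\ge\tfrac12\exp\big(d(16\varepsilon)/8\big)-1.$$

*This remains true if the instances satisfying* (A1) *and* (A2) *are required to have convex $q_j$.*

*Proof.* Let $\delta=16\varepsilon$ and $d=d(\delta)$. We may assume $d\ge1$. Choose functionals $F=(f_1,\dots,f_d)$ with $F(K)\supset[-\delta,\delta]^d$. For $G=G_0$ or $G=G_\sigma$, let $\psi_G(u)$ be the distance from $u$ to $G$ in the maximum norm. Define an instance with $2d$ terms by

$$h_{i,\pm}(x)=\tfrac12[\psi_G(Fx)\mp f_i(x)],\qquad q_{i,\pm}(t)=\frac{(-t)_+}{2d}.$$

It satisfies (A1) and (A2), the $q_{i,\pm}$ are convex, and

$$\varphi(x)=\frac1{4d}\sum_{i=1}^d\big(|f_i(x)|-\psi_G(Fx)\big)_+.$$

If $u$ is a point of $G$ nearest to $Fx$, then $\varphi(x)\le\|u\|_1/(4d)$. Thus $\varphi\le\delta/8$ for $G_0$. For $G_\sigma$, any $x\in K$ with $Fx=\delta\sigma$ has $\varphi(x)=\delta/4$.

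Fix a solver for the instance $G_0$, and let $x$ be its answer to $R(s,A)$. The objective of this subproblem is a nonnegative multiple of $\psi_{G_0}\circ F$ plus a linear function. By the optimality conditions, there is a subgradient $b$ of $\psi_{G_0}$ at $Fx$ such that $x$ remains a minimizer when $\psi_{G_0}$ is replaced by

$$\ell(u)=\langle b,u\rangle-\max_{u'\in G_0}\langle b,u'\rangle.$$

Here $\|b\|_1\le1$ and $\ell(Fx)=\psi_{G_0}(Fx)$. Outside the event of Lemma 3, the maximum of $\langle b,\cdot\rangle$ is the same over $G_\sigma$ and over $G_0$. Then $\ell\le\psi_{G_\sigma}\le\psi_{G_0}$, with equality at $Fx$. Hence $x$, with the same values $h_{i,\pm}(x)$, is also a correct answer for $G_\sigma$. We let the solver for $G_\sigma$ copy the answer for $G_0$ whenever that answer is correct.

Consider a method using at most $Q$ subproblems, where $(Q+1)e^{-d/8}<1/2$, and append an evaluation at its output. Fix its random choices and run it on $G_0$. With probability greater than $1/2$ over $\sigma$, all the answers are copied, so the run on $G_\sigma$ is identical. The output then has value at most $\delta/8$, and its error is at least $\delta/8=2\varepsilon$. Averaging over the random choices, we find a $\sigma$ for which the expected error exceeds $\varepsilon$. □

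## 6. Finite Dominating Sets

We return to the unconstrained location problem and drop (A1)–(A3). Let

$$h_j(x)=g_j(x-a_j),\qquad\|z\|\le g_j(z)\le\lambda\|z\|\quad(z\in R^m), \tag{6}$$

where $a_j\in R^m$ and $g_j$ is a gauge, not necessarily symmetric. Then $h_j$ has Lipschitz constant $\lambda$.

For every nonempty multiset of districts, fix a *Fermat–Weber point*, that is, a minimizer over $R^m$ of the sum of their $h_j$. Given a district $j_0$ and a sequence $T=(j_1,\dots,j_k)$, let $y(T)$ be the mean, over all $S\subset\{1,\dots,k\}$, of the Fermat–Weber points of $(j_i)_{i\in S}$. For $S=\emptyset$ use $a_{j_0}$. Let $Y(k,t)$ be the set of all means of $t$ points $y(T)$ with a common $j_0$, repetitions allowed. It has at most $n^{kt+1}$ points and is obtained from at most $(n+1)^k$ unconstrained Fermat–Weber problems.

PROPOSITION 6. *Assume* (6) *and $0<\varepsilon\le1$. The set $Y(k,t)$ is $(1+\varepsilon)$-dominating if*

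$$\rho_{k+1}^*+\min\Big\{\rho_t,\sqrt{(\log n)/t}\Big\}\le\frac{\varepsilon^2}{12\lambda^4}. \tag{7}$$

*Proof.* Fix $x$. Let $a_{j_0}$ be nearest to $x$ in the norm, at distance $r$. If $r=0$, then $x\in Y(k,t)$, as one sees by taking all districts equal to $j_0$. Otherwise put

$$R=3\lambda^2r/\varepsilon,\qquad J=\{j:\|x-a_j\|\le R\}.$$

If $z$ is the Fermat–Weber point of a multiset in $J$, comparison with $x$ shows that the mean of $\|z-a_j\|$ over that multiset is at most $\lambda R$. Hence all these points, and $a_{j_0}$, lie within $2\lambda R$ of $x$.

Let $\pi$ be any distribution on $J$, and let $T$ consist of $k$ independent draws from $\pi$. Corollary 1, applied to the functions $h_j/\lambda$, gives

$$\mathbb E\sum_{j\in J}\pi_j[h_j(y(T))-h_j(x)]\le4\lambda^2R\rho_{k+1}^*.$$

By the minimax theorem there is a distribution $\nu$ on $J^k$ such that

$$\mathbb E_\nu\,h_j(y(T))\le h_j(x)+4\lambda^2R\rho_{k+1}^*\qquad(j\in J). \tag{8}$$

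We now use Maurey's sampling argument [15]. Let $y$ be the mean of $t$ independent points $y(T)$, with $T$ drawn from $\nu$, and put

$$\Delta=\max_{j\in J}\,[h_j(y)-\mathbb E_\nu h_j(y(T))].$$

Symmetrization gives $\mathbb E\|y-\mathbb Ey\|\le4\lambda R\rho_t$. Since $h_j(\mathbb Ey)\le\mathbb E_\nu h_j(y(T))$, it follows that $\mathbb E\Delta\le4\lambda^2R\rho_t$. On the other hand, $h_j(y)$ is at most the mean of $t$ independent copies of $h_j(y(T))$, each within $2\lambda^2R$ of $h_j(x)$. The maximal form of Hoeffding's inequality gives $\mathbb E\Delta\le4\lambda^2R\sqrt{(\log n)/t}$.

By (7) and (8), some $y\in Y(k,t)$ therefore satisfies

$$h_j(y)\le h_j(x)+\varepsilon r\le(1+\varepsilon)h_j(x)\qquad(j\in J).$$

Taking $j=j_0$ gives $\|y-a_{j_0}\|\le(\lambda+1)r$, so $\|y-x\|\le3\lambda r$. For $j\notin J$ we have $h_j(x)>R$, and hence

$$h_j(y)\le h_j(x)+3\lambda^2r=h_j(x)+\varepsilon R\le(1+\varepsilon)h_j(x).\qquad\square$$

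Say that a normed space *contains $\ell_1^k$* if its unit ball has vectors $z_1,\dots,z_k$ with $\|\sum_ib_iz_i\|\ge\frac12\sum_i|b_i|$ for all $b$. We need Pisier's theorem [14] in the following form. *For every $k_0$ there are $\beta>0$ and $\Gamma$, depending only on $k_0$, such that every normed space not containing $\ell_1^{k_0}$ has $\rho_k\le\Gamma k^{-\beta}$ for all $k$.*

THEOREM 3. *Let $\|\cdot\|$ be a norm on $R^m$, let $d_0=d(B,1/2)$, and let $0<\varepsilon<1$.*

(a) *There are $k$ and $t$, depending only on $d_0$, $\lambda$ and $\varepsilon$, such that $Y(k,t)$ is $(1+\varepsilon)$-dominating for every instance of the form* (6). *In particular, $n^{kt+1}$ points suffice.*

(b) *If $d_0\ge1$, there is an instance of the form* (6) *with $n=2d_0$ and $\lambda=6$, in which all $g_j$ are the same norm, such that every $(1+\varepsilon)$-dominating set has at least $2^{n/2}$ points. This norm is polyhedral if $\|\cdot\|$ is.*

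*Proof.* (a) The support function of $(f_1,\dots,f_d)(B)$ at $b$ is $\|\sum_ib_if_i\|_*$. Hence the dual space does not contain $\ell_1^{d_0+1}$.

Suppose the space itself contained $\ell_1^{k_0}$ with $k_0=2^{d_0+1}$. Index the corresponding vectors as $z_\sigma$, $\sigma\in\{\pm1\}^{d_0+1}$. The equations $f_i(z_\sigma)=\sigma_i/2$ define linear forms of norm at most 1 on their span. These extend to functionals by the Hahn–Banach theorem, and (2) gives $d(B,1/2)>d_0$, a contradiction.

By Pisier's theorem, $\rho_k$ and $\rho_k^*$ tend to zero at a rate depending only on $d_0$. Choose $k$ and $t$ to satisfy (7).

(b) We adapt the example for the maximum norm in [17]. Take a map $F$ as in the definition of $d_0$, and let $e^i$ be the unit vectors of $R^{d_0}$. Choose $a_i\in4B$ with $Fa_i=2e^i$, and $x_\sigma\in2B$ with $Fx_\sigma=\sigma$ for $\sigma\in\{\pm1\}^{d_0}$. Place the districts at $\pm a_i$ and use the norm

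$$g(z)=\max\{\|z\|,\,6\|Fz\|_\infty\}.$$

Then $g(x_\sigma-\sigma_ia_i)=6$ for all $i$, while $g(2a_i)\ge24$. A point serving $x_\sigma$ is at $g$-distance less than 12 from every $\sigma_ia_i$. By the triangle inequality, no point serves two different $x_\sigma$. □

## 7. Discussion

(i) Theorem 1 counts subproblems, not arithmetic operations. The subspace $W$ and the slices depend only on $K$, the norm and $\varepsilon$, but we give no efficient procedure for finding them in general. The subproblems of Section 3 are constrained to slices, whereas those of Section 6 are unconstrained, as in [20]. We do not know how much of the factor $\log^5(2/\varepsilon)$ in (1) is necessary, and the exponent in Theorem 3(a) is not optimized.

(ii) For convex $q_j$ and the classical norms, both the slices and the logarithms can be avoided. Assume (A1)–(A3). Draw $k$ districts as before, and for each $S\subset\{1,\dots,k\}$ let $x(S)$ minimize $\sum_{i\in S}h_{j_i}$ over $K$. For each $T\subset\{1,\dots,k\}$ evaluate the mean $y_T$ of the points $x(S)$ with $S\subset T$, and return the best one. This takes $2^{k+1}$ subproblems and has expected error at most $2\rho_{k+1}^*$.

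To see this, let $x^*$ be optimal and let $-w_jp_j$, with $0\le p_j\le1$, be a subgradient of $q_j$ at $h_j(x^*)$. Then

$$\varphi(x^*)-\varphi(y)\le\sum_jw_jp_j[h_j(y)-h_j(x^*)].$$

Put each $i$ into $T$ independently with probability $p_{j_i}$, and apply Corollary 1 to the functions $u_i=\mathbf 1_{i\in T}\,h_{j_i}$. At $y=y_T$ the right side has expectation at most $2\rho_{k+1}^*$.

By the Example, $2V^{6/\varepsilon^2}$ subproblems suffice for a polyhedral norm with $V$ vertices. For the unit ball of $\ell_p$ with $1<p<\infty$, small $\varepsilon$ and $m\ge\varepsilon^{-\bar p}$, this method and Theorem 2 show that the optimal number for convex $q_j$ is $\exp(\Theta(\varepsilon^{-\bar p}))$, with constants depending on $p$.

(iii) Dominating sets give relative error in (P). For attraction with power decay, $q_j(t)=\omega_j(1+t)^{-b}$ with $\omega_j,b>0$, the best point of a $(1+\varepsilon)$-dominating set is within a factor $(1+\varepsilon)^b$ of the optimum.

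Consider next the exponential attraction $q_j(t)=\omega_je^{-\beta_jt}$ of [6, 20], with $n\ge3$. Let $x^*$ be optimal and put $p_j=q_j[h_j(x^*)]/\varphi(x^*)$. Since $\varphi(x^*)\ge\varphi(a_j)\ge\omega_j$, we have $\beta_jh_j(x^*)\le\log(1/p_j)$. So a point $y$ with $h_j(y)\le(1+\varepsilon')h_j(x^*)$ for all $j$ satisfies

$$\varphi(y)/\varphi(x^*)\ge\sum_jp_j^{1+\varepsilon'}\ge n^{-\varepsilon'}.$$

Take $\varepsilon'=\varepsilon/\log n$. If $B$ has $V$ vertices, (7) holds for $\varepsilon'$ with $k$ and $t$ polynomial in $\lambda$, $1/\varepsilon$, $\log n$ and $\log V$. For fixed $\lambda$ and $\varepsilon$, this problem is therefore solved deterministically to relative error $\varepsilon$, in any dimension, with a number of unconstrained Fermat–Weber problems and evaluations that is quasi-polynomial in $n$ and $V$.

## 8. Extensions

Suppose that $l$ facilities are to be located and each district uses the nearest one. The objective becomes

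$$\sum_{j=1}^nq_j\Big[\min_{1\le i\le l}h_j(x^i)\Big].$$

For $l=2$ the method of [20] needs nonconvex subproblems. Here the convex single facility subproblems suffice, because

$$\min_ih_j(y^i)-\min_ih_j(x^i)\le\sum_{i=1}^l[h_j(y^i)-h_j(x^i)]_+.$$

Under (A1)–(A3), run the Algorithm once with accuracy $\varepsilon/(12l)$ and apply Lemma 2 to each optimal facility in $K$. The best $l$-tuple from $Y$ has expected error at most $\varepsilon$. It is found from values already computed, so the number of subproblems is at most $\exp(C\,d(c\varepsilon/l)\log^5(2l/\varepsilon))$.

Under (6), replacing each facility by a suitable point of a $(1+\varepsilon)$-dominating set increases no distance by more than the factor $1+\varepsilon$. Hence the same set $Y(k,t)$ serves for every number of facilities, and also when some facilities are already in place.
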